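# Sharp Patch Sizes for Curvature Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curvature regularizers for binary images are often written as sums of costs over overlapping $k\times k$ patches. We determine how large the patches must be. Let a smooth shape be digitized on a randomly translated grid with $R$ pixels per unit length. For $p>0$ and $p\ne2$, there are patch costs whose sum converges in mean to $\int|\kappa|^p\,ds$ for every shape if and only if $k/R^{1/3}\to\infty$. This includes absolute curvature. For squared curvature the condition is $k/R^{1/5}\to\infty$, and energies of elastica type are the only curvature integrals that can be evaluated below the scale $R^{1/3}$.

If the patch energy must also Γ-converge, the threshold is $R^{1/3}$ for every $p\ge1$. We attain it with polynomially many states per patch. The resulting segmentations converge to minimizers of the relaxed continuous problem.

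## 1 Introduction

Integral geometry explains why length can be regularized on a pixel grid. By the Cauchy–Crofton formula, weighted counts of cut pixel pairs approximate boundary length, and the error vanishes as the neighborhood grows, however slowly [4].

Discrete curvature models [7, 16, 17] would benefit from a similar foundation. Olsson, Ulén, Boykov and Kolmogorov [13] proposed to give every binary patch a cost, so that the patches covering a corner add up to its angle. They computed costs for absolute curvature with $3\times3$ and $5\times5$ patches, and minimized the energy by enumerating patch states. Larger patches gave finer angular precision. Nieuwenhuis et al. [12] then approximated squared curvature by counting collinear pixel triples.

These works leave a basic question. Which curvature integrals can a sum of patch costs compute, and with what patch size? We answer it for arbitrary real costs, which may depend on the resolution $R$. Unlike length, absolute curvature requires patches that grow as a power of $R$. Squared curvature requires a strictly smaller power.

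The paper contributes:

- necessary and sufficient patch sizes for evaluating $\int|\kappa|^p\,ds$, for all $p>0$;
- a characterization of the elastica-type energies as the only curvature integrals computable with patches of side $o(R^{1/3})$;
- Γ-convergent patch models of optimal size for all $p\ge1$, with polynomially many labels;
- an exact formula for any patch energy on a large digitized convex set, which gives all the lower bounds.

Section 2 states the results. Section 3 describes the energies and the exact formula, and Section 4 applies them to segmentation. The longer proofs are in the appendices.

## 2 Curvature on patches and related work

A *shape* is a compact set $S\subset\mathbb R^2$ bounded by finitely many disjoint simple closed $C^1$ curves. Each curve must be a finite union of closed $C^2$ arcs on which the curvature $\kappa$ does not change sign. Regular analytic curves and $C^1$ splines qualify. We take $\kappa\ge0$ on convex sets. For continuous $g$ put
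$$F_g(S)=\int_{\partial S}g(\kappa)\,ds,$$
and write $F_p$ when $g(\kappa)=|\kappa|^p$.

An *image* is a finite set $X\subset\mathbb Z^2$, and $\bar X$ is the union of the unit squares centered at its points. Let $W=\{0,\dots,k-1\}^2$. A *patch energy of side $k$* is
$$E(X)=\sum_{z\in\mathbb Z^2}w\big((X-z)\cap W\big),\qquad w(\varnothing)=w(W)=0 .$$
The other costs are arbitrary real numbers. An energy of side $k$ is also an energy of any larger side.

The digitization of $S$ at resolution $R\in\mathbb N$ is $D_R(S,t)=(RS+t)\cap\mathbb Z^2$, with $t$ uniform in $[0,1)^2$. We write $a\gg b$ when $a/b\to\infty$ as $R\to\infty$.

**Definition 2.1.** Patch energies $E_R$ of side $k=k(R)$ *measure* $F$ if
$$\mathbb E\,\big|E_R(D_R(S,t))-F(S)\big|\to0\quad\text{for every shape }S.$$
They *regularize* $F$ if they measure it and, for every bounded open square $\Omega$, their restrictions to images $X\subset R\Omega$ Γ-converge in $L^1$ to
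$$\bar F(U)=\inf\{\liminf F(S_i):\ S_i\subset\Omega\text{ shapes},\ |S_i\triangle U|\to0\}.$$
Here $X$ is identified with $\bar X/R$.

**Theorem 2.2.** *Let $p>0$. If $p\neq2$, then $F_p$ can be measured with side $k$ if and only if $k\gg R^{1/3}$. The functional $F_2$ can be measured if and only if $k\gg R^{1/5}$.*

The next theorem shows that there are no other exceptions. Put $\kappa_\pm=\max(\pm\kappa,0)$.

**Theorem 2.3.** *Let $g$ be continuous.*

*(a) $F_g$ can be measured whenever $k\gg R^{1/3}$.*

*(b) If $F_g$ can be measured with $\liminf k/R^{1/3}=0$, then*
$$g(\kappa)=a+b\kappa+c_+\kappa_+^2+c_-\kappa_-^2. \tag{1}$$

*(c) If $g$ has the form (1) and $(c_+,c_-)\ne(0,0)$, then $F_g$ can be measured if and only if $k\gg R^{1/5}$.*

Squared curvature loses its advantage when the energy is also minimized.

**Theorem 2.4.** *Let $p\ge1$. Then $F_p$ can be regularized with side $k$ if and only if $k\gg R^{1/3}$. In that case one can use nonnegative costs on patches of side at most $k$, with all but $R^{O(1)}$ states forbidden. The convergence on each shape is then uniform in $t$.*

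A *forbidden* state is one that is given the cost $R$. For large $R$ it cannot occur in an image of bounded energy.

**Fixed patches.** Tajine and Daurat [21] and Svane [19] showed that patches of fixed size cannot measure length. Growing patches can [4, 10]. For fixed $k$, the first two terms in the expansion of the mean energy are due to Kiderlen and Rataj [9] and Svane [20]. We need an exact formula, because our patches grow and large costs could amplify any remainder.

**Growing windows.** Convergent pointwise curvature estimators use windows of about $R^{1/2}$ pixels [15] or, with the standard radius, $R^{2/3}$ pixels [6]. The scale $R^{1/3}$ is known as the typical edge length of the convex hull of a digitized disc [1]. The triple counts in Section 3.1, and the area computation behind their mean, come from [12]. We add a convergence proof down to $R^{1/5}$, and show that no patch energy does better.

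**Other related work.** Γ-convergence of elastica energies on polygons was proved in [5], and the relaxed elastica on sets was studied in [2, 3]. Shi and Tai [18] recently proposed a convolution model for binary functions and left its convergence open.

**Scope.** The lower bounds apply to energies that evaluate digitized smooth shapes correctly. They do not exclude Γ-convergence through other recovery sequences, such as the polygons for which the costs in [13] are designed. For $p=1$ the lower bound uses shapes with a hole; convex shapes suffice if the costs are invariant under exchanging foreground and background. We make no claim about the complexity of minimizing the discrete energies.

## 3 Patch energies of optimal size

### 3.1 Application to squared curvature

Let $\mathcal V$ contain one vector from each pair $\pm v$ of primitive lattice vectors with $|v|\le q$. Let $T_v^+(X)$ count the triples $(x-v,x,x+v)$ labeled $(0,1,0)$, and let $T_v^-(X)$ count those labeled $(1,0,1)$. These are patch energies of side $2q+1$.

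**Proposition 3.1.** *If $R^{1/5}\ll q\ll R$, then for every shape $S$,*
$$\frac{10\pi^2R}{3q^5}\sum_{v\in\mathcal V}T^\pm_v(D_R(S,t))\longrightarrow\int_{\partial S}\kappa_\pm^2\,ds$$
*in mean square.*

Each direction contributes about $q^3/R$ triples on average, and there are about $q^2$ directions. Appendix B.1 shows that their contributions are nearly uncorrelated.

The other terms of (1) are classical. If $1\ll q\le R^{1/4}$, the number of pairs $x\in X$, $y\notin X$ with $|x-y|\le q$ is $(\frac23+o(1))q^3R$ times the length of $\partial S$. Indeed, for each $v=y-x$ the count is $\frac R2\int|v\cdot\nu|\,ds+O(R)$, where $\nu$ is the unit normal. Also, $\int\kappa\,ds$ is $2\pi$ times the Euler characteristic, which $2\times2$ counts give exactly for large $R$ ([14]; see [19, §1.1]). Together these prove sufficiency in Theorem 2.3(c).

### 3.2 Application to general curvature

Suppose $k\gg R^{1/3}$. After decreasing $k$, assume $k\le R^{1/3}(\log R)^{1/4}$. Set
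$$m=\lfloor R^{1/3}\rfloor,\qquad r=k/10,\qquad A=(r/m)^{1/2}\to\infty .$$
We estimate the boundary direction in windows of radius $m$ and compare estimates at distance $r$.

**Directions.** A *boundary pixel* is one with a differently labeled 4-neighbor. A direction $\theta$ is *compatible* at a boundary pixel $z$ if some oriented line of direction $\theta$ has this property: a pixel within distance $m$ of $z$, and farther than $A/m$ from the line, belongs to $X$ exactly when it lies on the left.

Near simple rational slopes, the pixels determine the direction poorly. Write $e(\theta)=(\cos\theta,\sin\theta)$, and call $\theta$ *bad* if some nonzero $n\in\mathbb Z^2$ satisfies
$$\frac m4\,|n\cdot e(\theta)|+\frac Am\,|n\cdot e(\theta)^\perp|\le3. \tag{2}$$
Such an $n$ has $|n|\le3m/A$ and accounts for angles of measure $O(1/(m|n|))$. Hence the bad directions have measure $O(1/A)$.

We suppress these directions by reparametrizing the angle. Let $G(0)=0$, let $G'$ vanish on bad directions, and let $G'$ be constant elsewhere, normalized so that $G(\theta+2\pi)=G(\theta)+2\pi$. For large $R$,
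$$0\le G'\le2,\qquad\int_0^{2\pi}|G'-1|=O(1/A). \tag{3}$$

**The contour.** Fix a smooth radial probability density that is positive exactly on $|y|<1/4$. Dilate it by $m$ and convolve it with $1_{\bar X}$ to obtain $u$. Put $\Sigma=\{u\ge\frac12\}$ and $\mathcal C=\{u=\frac12\}$.

Every point of $\mathcal C$ lies within $m/4+2$ of a boundary pixel $z$. Suppose $z$ has a compatible direction. In the disc of radius $m/2$ about $z$, the function $u$ then differs from a blurred half-plane by $O(1/m)$, and its gradient differs by $O(1/m^2)$. So in this disc $\mathcal C$ is a smooth arc within $O(1)$ of the line, with tangent within $O(1/m)$ of its direction.

**The energy.** For $y\in\mathcal C$, let $\theta(y)$ be a compatible direction at the nearest boundary pixel. All choices follow a fixed local translation-invariant rule. Let $y^+$ lie at arc length $r$ ahead of $y$ on $\mathcal C$. Using the closest representatives of the two angles, define
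$$\hat\kappa(y)=\frac Rr\big(G(\theta(y^+))-G(\theta(y))\big),\qquad E_R(X)=\frac1R\int_{\mathcal C}g(\hat\kappa)\,ds. \tag{4}$$

The cost of a patch is the part of this integral in the half-open square of its central pixel. We forbid the patch in either of two cases:

- a boundary pixel within $r+2m$ of the center has no compatible direction;
- $|\hat\kappa|>\Lambda$ somewhere in the central square, for a cutoff $\Lambda=\Lambda(R)\to\infty$.

These rules inspect only pixels within $r+3m$ of the center, so they define a patch energy of side $k$.

**Proposition 3.2.** *For every continuous $g$ and every shape $S$, we have $E_R(D_R(S,t))\to F_g(S)$ uniformly in $t$.*

**Proposition 3.3.** *Let $g(\kappa)=|\kappa|^p$ with $p\ge1$, and let $\Lambda$ grow sufficiently slowly. Suppose $X_R\subset R\Omega$ have bounded energy along a sequence $R\to\infty$, where $\Omega$ is any bounded open square. Then the sets $\bar X_R/R$ are precompact in $L^1$, and there are shapes $S_R\subset\Omega$ with*
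$$|S_R\triangle(\bar X_R/R)|\to0,\qquad F_p(S_R)\le E_R(X_R)+o(1).$$

The proofs are in Appendices B.2 and B.3. Proposition 3.2 gives Theorem 2.3(a).

### 3.3 Lower bounds using short rows

Put $d=2k$, and let $\mathcal N$ be the set of primitive $n\in\mathbb Z^2$ with $|n|\le d$. A strictly convex body $K$ is *$\rho$-round* if every boundary point lies on a disc of radius $\rho$ contained in $K$. Let $h_K(n)=\max_{y\in K}n\cdot y$. Let $J_n$ be the number of lattice points of $K$ on the line $n\cdot y=\lfloor h_K(n)\rfloor$.

**Theorem 3.4.** *For every patch energy of side $k$ there are constants $c_0,a_n$ and functions $\varphi_n:[0,\infty)\to\mathbb R$ such that*
$$E(K\cap\mathbb Z^2)=c_0+\sum_{n\in\mathcal N}a_n\lfloor h_K(n)\rfloor+\sum_{n\in\mathcal N}\varphi_n(J_n) \tag{5}$$
*for every $\rho$-round $K$ with $\rho\ge10d^3$. Moreover $\sum a_nn=0$, and each $\varphi_n$ is affine on every interval $[j,j+1]$, $j=0,1,\dots$, and vanishes on $[d/|n|,\infty)$.*

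Up to rounding, the first sum is linear in the support function. Curvature enters only through extreme rows containing few pixels. We will show that the mean contribution of these rows is exactly linear in curvature on parabolic arcs, which forces (1). When $k^5=O(R)$, a large shape usually has no short row at all, which gives the second threshold. Appendix A contains these arguments.

## 4 Application to segmentation

**Convergence of minimizers.** Let $p\ge1$. Proposition 3.3 gives the Γ-liminf inequality. Proposition 3.2 with $t=0$ and a diagonal argument give recovery sequences. Hence (4) regularizes $F_p$.

For a bounded measurable data term $f$, consider
$$\min_{X\subset R\Omega}\ \int_{\bar X/R}f\,dx+E_R(X).$$
Comparison with the empty image shows that minimizers have bounded energy, so they are precompact. Consequently the minimum values converge to the infimum of $\int_Sf+F_p(S)$ over shapes in $\Omega$. Every limit point of minimizers minimizes $\int_Uf+\bar F_p(U)$. For $p=1$ this is the continuous problem posed in [13], with the regularization weight absorbed into $f$.

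**Number of labels.** Partial enumeration [13] uses one label per allowed patch state. To bound their number, we additionally forbid a state unless some strip of width $(\log R)/k$ has two properties:

- the labels are constant on each side of the strip;
- if the pixels in the strip are collinear, their labels change at most four times along the line.

For large $R$, digitized shapes pass this test. In one patch their boundary stays within $O(k^2/R)=o((\log R)/k)$ of a line, and consists of at most two convex or concave arcs. Thus Propositions 3.2 and 3.3 remain valid.

Strips divide a patch in $k^{O(1)}$ ways. Collinear strip pixels have $k^{O(1)}$ allowed labelings. Otherwise their convex hull has positive area at most $2\log R$, and Pick's theorem bounds their number by $4\log R+2$. So only $R^{O(1)}$ states remain. This completes sufficiency in Theorem 2.4.

## A Lower bounds

For $n\in\mathcal N$ write $\hat n=n/|n|$, and regard $n$ as pointing upward. A *row* is a line $n\cdot y=j$ with $j\in\mathbb Z$. Consecutive rows are $1/|n|$ apart, and consecutive lattice points on a row are $|n|$ apart. Distinct $n,n'\in\mathcal N$ are opposite or have a nonzero integer determinant, so
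$$|\hat n-\hat n'|\ge\frac1{|n||n'|}\ge d^{-2}. \tag{6}$$

**Lemma A.1.** *Let $K$ be $\rho$-round with $\rho\ge10d^3$, and consider chords normal to $n\in\mathcal N$.*

*(i) A chord at distance at least $\delta$ from both parallel support lines, where $\delta\le\rho$, has length at least $2\sqrt{\rho\delta}$. For $\delta=1/|n|$ this exceeds $6d$.*

*(ii) If a chord in the upper half of $K$ has length at most $2d$, the outer unit normal $\nu$ at either endpoint satisfies $|\nu-\hat n|\le2d/\rho$.*

*Proof.* The inscribed discs at the top and bottom of $K$ give the bound in (i) at depth $\delta$. Concavity of chord length gives it in between.

In (ii), part (i) shows that the depth $\delta$ of the chord is at most $d^2/\rho$. The inscribed disc at the endpoint lies below the top support line, so $\rho(1-\hat n\cdot\nu)\le\delta$. Hence $|\nu-\hat n|^2\le2d^2/\rho^2$. ∎

### A.1 Proof of Theorem 3.4

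For nonempty $B\subseteq W$, let $N_B(Y)$ count the lattice translates of $B$ contained in $Y$. Expanding $w$ as a multilinear polynomial gives
$$E=\sum_B\hat w_BN_B,\qquad\sum_B\hat w_B=w(W)=0. \tag{7}$$
Fix $B$. Let $\ell_n|n|$ be the length of the face of $\operatorname{conv}B$ with outer normal $n$. Then $\ell_n$ is an integer, $\ell_n|n|\le d$, and $\sum_{n\in\mathcal N}\ell_nn=0$. We prove
$$N_B(K\cap\mathbb Z^2)=\#(K\cap\mathbb Z^2)-\sum_n\ell_n\lfloor h_K(n)\rfloor+\sum_n(\ell_n-J_n)_++c(B), \tag{8}$$
with $c(B)$ independent of $K$. Substitution in (7) then gives the theorem. Without the short-row terms, (8) is an identity of the kind familiar from lattice point counts of Minkowski sums [11].

Consider any $Y$ with $\operatorname{int}K\cap\mathbb Z^2\subseteq Y\subseteq K\cap\mathbb Z^2$. Let $\mu_n=\max_{y\in Y}n\cdot y$, let $j_n$ be the number of points of $Y$ on this *top row*, and set
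$$e_n(Y)=\ell_n\mu_n-(\ell_n-j_n)_+ .$$
By Lemma A.1(i), the top row has depth less than $2/|n|$, and the next row contains more than $\ell_n$ lattice points interior to $K$.

Let $x\in Y\cap\partial K$ have outer unit normal $\nu$. Call $n$ *critical* if $x$ lies on its top row and $j_n\le\ell_n$. Removing $x$ decreases $e_n$ by one if $n$ is critical, and leaves it unchanged otherwise. When $j_n=1$, this uses the length of the next row.

Let $\tau$ be the number of translates of $B$ that lie in $Y$ and contain $x$. We claim that
$$\tau+\#\{\text{critical }n\}=1. \tag{9}$$

**Step 1: $\tau\le1$.** The point $x$ uniquely maximizes $\nu\cdot y$ on $K$. In any such translate it must therefore correspond to the unique maximizer on $B$.

**Step 2: a critical $n$ forces $\tau=0$.** The face with normal $n$ of such a translate would lie on the top row. That row would then contain at least $\ell_n+1$ points of $Y$.

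**Step 3: at most one $n$ is critical.** The chord on a critical top row has endpoint $x$ and length at most $(j_n+1)|n|\le2d$. Lemma A.1(ii) gives $|\hat n-\nu|\le1/(5d^2)$. Now apply (6).

**Step 4: if $\tau=0$, some $n$ is critical.** Let $b^*$ maximize $\nu\cdot b$ on $B$. There is $b\in B$ such that $v=b-b^*$ satisfies $x+v\notin Y$. This point is outside the open inscribed disc at $x$, so
$$-|v|^2/(2\rho)\le\nu\cdot v\le0 .$$
Let $n\perp v$ be primitive with $n\cdot\nu\ge0$. Then $n\in\mathcal N$ and $|\hat n-\nu|\le d/\rho$.

If some $b'\in B$ had $n\cdot(b'-b^*)\ge1$, we would get $\nu\cdot(b'-b^*)\ge1/d-d^2/\rho>0$. Hence $b$ and $b^*$ both lie on the face with normal $n$, and $\ell_n\ge|v|/|n|$.

By strict convexity, the chord through $x$ parallel to $v$ is contained in $[x,x+v]$. It therefore carries at most $|v|/|n|\le\ell_n$ points of $Y$. By Lemma A.1(i), it lies at distance less than $1/|n|$ from one of the support lines. This is the top one, since $x-\rho\nu\in K$. So $x$ is on the top row and $n$ is critical. This proves (9).

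It follows that $N_B(Y)-\#Y+\sum_ne_n(Y)$ is unchanged when a point of $\partial K$ is removed. Let $D$ be a disc containing $K$ in its interior. The bodies $(1-s)K+sD$ are $\rho$-round and grow continuously and strictly from $K$ to $D$. Lattice points enter through the boundary and can be added one at a time. So the quantity has the same value for $K$ and $D$. Any two bodies lie in a common disc, so this value is a constant $c(B)$.

Finally, $e_n(K\cap\mathbb Z^2)=\ell_n\lfloor h_K(n)\rfloor-(\ell_n-J_n)_+$. This is immediate if $J_n\ge1$. If $J_n=0$, then $\mu_n=\lfloor h_K(n)\rfloor-1$ and $j_n>\ell_n$, which gives the same value. This proves (8). ∎

### A.2 The mean energy

Put $\beta(E)=c_0-\frac12\sum a_n$. Let $E^c$ be the energy with costs $w^c(P)=w(W\setminus P)$. Say that $K$ has *parabolic caps* if, for each $n\in\mathcal N$, the boundary above the upper chord of length $d$ normal to $n$ is an arc of a parabola. Let $\kappa_K(n)$ be the curvature at the top point.

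**Lemma A.2.** *There are constants $\gamma_n$ such that, for every $\rho$-round $K$ with $\rho\ge10d^3$ and parabolic caps,*
$$\mathbb E\,E((K+t)\cap\mathbb Z^2)=\sum_na_nh_K(n)+\beta(E)+\sum_n\gamma_n\kappa_K(n). \tag{10}$$
*Moreover, $\beta(E^c)=-\beta(E)$.*

*Proof.* Let $L_n(u)|n|$ be the length of the chord $n\cdot y=h_K(n)-u$. The fractional part $u$ of $h_K(n)+n\cdot t$ is uniform. Given $u$, the lattice points have a uniform offset along this chord. So $J_n$ takes the values $\lfloor L_n(u)\rfloor$ and $\lceil L_n(u)\rceil$, with mean $L_n(u)$. Since $\varphi_n$ is affine between integers and $\sum a_nn=0$, the mean of (5) is
$$\sum_na_nh_K(n)+\beta(E)+\sum_n\int_0^1\varphi_n(L_n(u))\,du. \tag{11}$$
This holds for every $\rho$-round $K$.

Parallel chords of a parabola have squared length proportional to their depth. On a parabolic cap this gives exactly $L_n(u)^2=8u/(\kappa_K(n)|n|^3)$. The chord length passes $d$ before $u=1$, and the integrand vanishes from then on. Hence (10) holds with
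$$\gamma_n=\frac{|n|^3}4\int_0^\infty\varphi_n(L)L\,dL .$$

For the last assertion, keep $E$ fixed and let $K$ be a centered disc of radius $\rho\to\infty$. The integrals in (11) tend to zero, so $\beta(E)$ is the constant term in the expansion of the mean energy. We compute this term directly; compare [20].

For a unit vector $e$, the point $se+b$ with $s\ge0$ lies in $K$ when $s\le s_b(e)$, where
$$s_b(e)^2=\rho^2-2\rho\,b\cdot e+(b\cdot e)^2-(b\cdot e^\perp)^2+O(1/\rho).$$
The mean of $N_B$ is $\frac12\int\min_{b\in B}s_b(e)^2\,de$. By dominated convergence its constant term is
$$Q(B)=\tfrac12\int\big((b(e)\cdot e)^2-(b(e)\cdot e^\perp)^2\big)\,de,$$
where $b(e)$ maximizes $b\cdot e$ on $B$.

Let $M_B$ count the translates of $B$ that meet the image. Its mean is $\frac12\int\max_{b\in B}s_b(e)^2\,de$. The substitution $e\mapsto-e$ shows that its constant term is also $Q(B)$. By (7), $E^c=-\sum\hat w_BM_B$. Therefore $\beta(E^c)=-\beta(E)$. ∎

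### A.3 The threshold $R^{1/3}$

We prove Theorem 2.3(b) and necessity in Theorem 2.2 for $p\ne2$. Only convergence of the expected energies is needed.

Suppose $E_R$ measure $F_g$, and $k^3=O(R)$ along a subsequence. Remove the interior of a convex shape $S$ from a larger disc. For large $R$, no patch meets both boundary curves. The energy of the resulting shape is then almost surely $E_R$ of the disc plus $E_R^c$ of $S$. Thus
$$E_R^c\text{ measure }F_{\check g}\text{ on convex shapes},\qquad\check g(\kappa)=g(-\kappa). \tag{12}$$

Take a convex polygon whose side slopes are quadratic irrationals. Join the midpoints of consecutive sides by parabolic arcs tangent to those sides. This bounds a shape $S_0$ with positive curvature. Using slightly perturbed regular polygons with many sides, we can make its curvature uniformly as close to $1$ as desired.

By Liouville's inequality, each normal at a junction of two arcs is at distance at least $c/d^2$ from every $\hat n$, $n\in\mathcal N$. The body $\lambda RS_0$ is $c'\lambda R$-round. Here $c,c'>0$ depend only on $S_0$. By Lemma A.1(ii), there is $\lambda_0$ such that Lemma A.2 applies for all $\lambda\ge\lambda_0$. The means of $E_R$ and $E_R^c$ on $\lambda S_0$ are therefore exactly
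$$\alpha_R\lambda+\beta_R+\gamma_R/\lambda\qquad\text{and}\qquad\alpha'_R\lambda-\beta_R+\gamma'_R/\lambda. \tag{13}$$
Convergence at three values of $\lambda$ implies convergence of the coefficients. Hence
$$F_g(\lambda S_0)=\alpha\lambda+\beta+\gamma/\lambda,\qquad F_{\check g}(\lambda S_0)=\alpha'\lambda-\beta+\gamma'/\lambda. \tag{14}$$

For $g=|\kappa|^p$, both left sides equal $\lambda^{1-p}F_p(S_0)$. This forces $\beta=0$, and then $p=2$ since $p>0$. So $p\ne2$ requires $k\gg R^{1/3}$.

If $k^3/R\to0$ along the subsequence, (14) holds for every $\lambda>0$. Let the curvature of $S_0$ tend to $1$. Then $2\pi\lambda g(1/\lambda)$ and $2\pi\lambda g(-1/\lambda)$ also have the form (14), with opposite constant terms. Thus for $\kappa>0$,
$$g(\kappa)=a+b\kappa+c_+\kappa^2,\qquad g(-\kappa)=a'-b\kappa+c_-\kappa^2 .$$
Continuity gives $a=a'$, which proves (1). ∎

### A.4 The threshold $R^{1/5}$

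We prove necessity in Theorem 2.3(c), which also completes Theorem 2.2. Suppose $E_R$ measure $F_g$ and $d^5\le C_0R$ along a subsequence. By (12) and a change of sign, we may assume $c_+>0$. We construct three random shapes on which the second difference of $F_g$ is positive, while that of $E_R$ often is not.

**Independent roundings.** Let $V$ be the space of real trigonometric polynomials of degree at most two, with the supremum norm. For $h\in V$ write $h(n)=|n|h(\theta_n)$, where $\theta_n$ is the angle of $n$.

Given distinct $n_1,\dots,n_4\in\mathcal N$, consider
$$h(\theta)=\cos\frac{\theta-\theta_{n_1}}2\prod_{i=2}^4\sin\frac{\theta-\theta_{n_i}}2 .$$
This function lies in $V$, has norm at most one, and vanishes at $n_2,n_3,n_4$. By (6), $|h(n_1)|\ge1/(8d^5)$. Hence every nontrivial integer combination of the four functionals $h\mapsto Rh(n_i)$ has norm at least $1/(8C_0)$.

Choose a random $\xi\in V$ such that $\mathbb E\,e^{2\pi iL(\xi)}=0$ for every linear functional $L$ of norm at least $1/(8C_0)$. A suitably dilated product of Fejér densities has this property, and its law does not depend on $R$. The numbers $R\xi(n)$ modulo one are then uniform and four-wise independent. Let $\zeta$ be a copy of $\xi$, with $\xi,\zeta,t$ independent.

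**Three shapes.** For large $\lambda$ put $h_i=\xi+i(\lambda+\zeta)$, $i=1,2,3$. Let $\mathcal G$ be the event that $|\xi+\xi''|$ and $|\zeta+\zeta''|$ are everywhere at most $\lambda/4$. Its probability tends to one as $\lambda\to\infty$.

On $\mathcal G$, each $h_i$ is the support function of a shape $S_i$ with radius of curvature $\rho_i=h_i+h_i''\ge\lambda/2$. The functions $\rho_1<\rho_2<\rho_3$ form an arithmetic progression. Since
$$F_g(S_i)=a\int\rho_i\,d\theta+2\pi b+c_+\int\frac{d\theta}{\rho_i},$$
we have $F_g(S_1)-2F_g(S_2)+F_g(S_3)>0$.

Let $\Delta_R$ be the same combination of the energies $E_R(D_R(S_i,t))$. Conditioning on $\xi,\zeta$ and using dominated convergence gives
$$\mathbb P(\mathcal G,\ \Delta_R\le0)\to0. \tag{15}$$

**The discrete second difference.** For large $\lambda$, formula (5) applies on $\mathcal G$ with $\rho=\lambda R/2$. A term $\varphi_n(J_n)$ can be nonzero only if its chord has length at most $2d$. By Lemma A.1(i), this has probability at most $d^3/\rho$ over $t$. There are $O(d^2)$ normals. So, outside an event of probability $\mathbb P(\mathcal G^c)+O(C_0/\lambda)$, the difference $\Delta_R$ equals
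$$Z=\sum_na_nf_n,\qquad f_n=\lfloor u_n+s_n\rfloor-2\lfloor u_n+2s_n\rfloor+\lfloor u_n+3s_n\rfloor,$$
where $u_n=R\xi(n)+n\cdot t$ and $s_n=R(\lambda|n|+\zeta(n))$.

The variables $f_n$ are four-wise independent. Let $y$ and $s$ be the fractional parts of $u_n+2s_n$ and $s_n$. They are independent and uniform, and $f_n=1_{\{y+s\ge1\}}-1_{\{y<s\}}$. So $f_n$ equals $1$ and $-1$ with probability $\frac14$ each, and is zero otherwise.

Consequently $\mathbb EZ=0$ and $\mathbb EZ^4\le3\sigma^4$, where $\sigma^2=\mathbb EZ^2$. The usual fourth-moment argument now applies. Hölder's inequality gives $\mathbb E|Z|\ge\sigma/\sqrt3$, while
$$\tfrac12\mathbb E|Z|=\mathbb EZ_-\le\sigma\,\mathbb P(Z<0)^{1/2}.$$
Thus $\mathbb P(Z\le0)\ge1/12$, including when $\sigma=0$. For a sufficiently large fixed $\lambda$, this contradicts (15). ∎

### A.5 Necessity in Theorem 2.4

Only $p=2$ remains. We first check that $\bar F_2(S)=F_2(S)$ for shapes $S\subset\Omega$, by the argument of [2].

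Let $L_0=2\operatorname{diam}\Omega+4$. Every arc of length $L_0$ in $\Omega$ turns by at least one radian, and so has energy at least $1/L_0$. A closed curve of length $L$ has energy at least $4\pi^2/L$. So shapes $S_i\to S$ of bounded energy have boundedly many boundary curves, with lengths bounded above and below. A subsequence converges in $C^1$ and weakly in $W^{2,2}$ to curves covering $\partial S$. Almost everywhere that a limit curve lies on $\partial S$, the two absolute curvatures agree. Hence $\liminf F_2(S_i)\ge F_2(S)$.

Now suppose $E_R$ regularize $F_2$ with $k^3=O(R)$ along a subsequence. By enlarging the patches we may assume $d\to\infty$. In (13) we have $\alpha_R,\beta_R\to0$ and $\gamma_R\to F_2(S_0)$. We flatten $S_0$ at the normals in $\mathcal N$ without moving the support lines there.

Let $h(\theta)$ be the support function of $S_0$, and let $x_n$ be its boundary point with normal $n$. The function $q_n(\theta)=h(\theta)-x_n\cdot e(\theta)$ satisfies $q_n(\theta_n)=q_n'(\theta_n)=0$ and $|q_n''|\le C$. Choose a smooth $\chi$, supported in $(-\frac12,\frac12)$ and equal to one on $[-\frac14,\frac14]$. Set
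$$\tilde h(\theta)=h(\theta)+\varepsilon\sum_{n\in\mathcal N}\chi\big(d^2(\theta-\theta_n)\big)\,q_n(\theta).$$

The supports are disjoint by (6). Therefore $|\tilde h-h|\le C\varepsilon d^{-4}$ and $|\tilde h''-h''|\le C\varepsilon$. For a small fixed $\varepsilon>0$, the function $\tilde h+\tilde h''$ is bounded below by a positive constant. So $\tilde h$ is the support function of a uniformly round body $\tilde S_R$, and $\tilde S_R\to S_0$.

For normals within angle $1/(4d^2)$ of $n$, this body coincides with the dilate of $S_0$ by $1+\varepsilon$ about $x_n$. For a large fixed $\lambda$, Lemma A.2 thus applies to $\lambda R\tilde S_R$. Its mean energy is
$$\alpha_R\lambda+\beta_R+\frac{\gamma_R}{(1+\varepsilon)\lambda}\longrightarrow\frac{F_2(\lambda S_0)}{1+\varepsilon}.$$
Choose shifts whose energy is at most the mean. The corresponding images converge in $L^1$ to $\lambda S_0$. They violate the Γ-liminf inequality in any open square containing $\lambda S_0$. ∎

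## B Analysis of the patch costs

In this appendix $R$ is large, and constants may depend on the shape.

### B.1 Proof of Proposition 3.1

We treat $T_v=T_v^+$. Exchanging the two sides of the boundary gives the proof for $T_v^-$. Put $\mu=q^3/R$ and
$$A_v=\{y\in RS:\ y\pm v\notin RS\}.$$
Then $T_v$ counts the lattice points of $A_v+t$, and $\mathbb ET_v=|A_v|$.

**A bound for all directions.** The tangent angle of $\partial S$ is piecewise monotone. So the set of points of $\partial(RS)$ with tangent parallel to $v$ has at most $C$ components. Choose one point in each.

Let $y\in A_v$. Near $y$ the boundary is a single nearly straight arc, which the segment $[y-v,y+v]$ touches or meets twice. It is therefore a graph $\psi$ over the direction $v$, with $|\psi''|\le C/R$ and $RS$ below it. Since $\psi(y_1)\ge y_2>\psi(y_1\pm|v|)$, a component of $\{\psi'=0\}$ on which $\psi$ is maximal lies between $y_1-|v|$ and $y_1+|v|$. Hence $A_v$ is covered by at most $C$ rectangles around the chosen points, of length $2|v|$ along $v$ and width $C|v|^2/R$.

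Let $U_v$ count the incidences between these rectangles, shifted by $t$, and lattice lines parallel to $v$. Then $T_v\le3U_v$, $\mathbb EU_v\le C\mu$ and $U_v\le C(1+\mu)$. The variable $U_v$ depends only on $v^\perp\cdot t$ modulo one, and these phases are pairwise independent. Thus
$$\mathbb ET_v\le C\mu,\qquad\mathbb ET_v^2\le C(\mu+\mu^2),\qquad\mathbb ET_vT_{v'}\le C\mu^2\quad(v\ne v'). \tag{16}$$

**The mean.** Let $\mathcal Z$ be the set of tangent directions at junctions and at zeros of $\kappa$. It is compact, and has measure zero by Sard's theorem. Fix $\eta>0$. Call $v$ *regular* if $|v|\ge\eta q$ and its direction is at distance at least $\eta$ from $\mathcal Z$.

For regular $v$, only tangency points with $\kappa>0$ contribute to $A_v$. At such a point use coordinates $y_1=|v|a$ and $y_2=-\kappa|v|^2b/(2R)$. Uniformly over regular $v$, the corresponding part of $A_v$ tends to
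$$\{a^2\le b<(1-|a|)^2\}, \tag{17}$$
with uniform convergence of the bounding curves. This region has area $\frac12$. As in [12], we obtain
$$|A_v|=\frac{|v|^3}{4R}\big(H(\theta_v)+o(1)\big),$$
where $H(\theta)$ is the sum of $\kappa_+$ over boundary points with tangent parallel to $\theta$.

The function $H$ is bounded and continuous outside $\mathcal Z$, and $\int_0^\pi H=\int\kappa_+^2\,ds$. Primitive vectors are equidistributed with density $6/\pi^2$. We sum over regular $v$, bound the rest by (16), and let $\eta\to0$. This gives
$$\sum_v\mathbb ET_v=\frac{q^5}R\left(\frac3{10\pi^2}\int\kappa_+^2\,ds+o(1)\right).$$

**The variance.** Cover (17) by squares from a grid of mesh $\eta$. For regular $v$, this covers $A_v$ by rectangles of total area at most $|A_v|+C\eta\mu$. Their sides along $v$ have length between $\eta^2q$ and $q$.

Let $Q,Q'$ be such rectangles for regular $v,v'$ whose lines make an angle of at least $\eta$. The expected product of their lattice point counts is $\sum_{z\in\mathbb Z^2}|Q\cap(Q'+z)|$. Slice the rectangles into segments $I\parallel v$ and $I'\parallel v'$. The segments $I$ and $I'+z$ meet exactly when $z$ lies in the parallelogram $I-I'$. Its lattice point count is its area plus $O(q)$, hence $1+o(1)$ times its area. Integrating over the slices shows that the expected product is $(1+o(1))|Q||Q'|$. Therefore
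$$\operatorname{Cov}(T_v,T_{v'})\le(C\eta+o(1))\mu^2 .$$

The limiting proportion of the remaining pairs tends to zero with $\eta$, and (16) bounds their contributions. Hence
$$\operatorname{Var}\sum_vT_v\le o(q^4\mu^2)+Cq^2(\mu+\mu^2).$$
Since $q^2\mu=q^5/R\to\infty$, this is $o((q^5/R)^2)$. ∎

### B.2 Proof of Proposition 3.2

**Lemma B.1.** *If $\theta,\theta'$ are compatible at the same boundary pixel, then $|G(\theta)-G(\theta')|=O(A/m^2)$ for their closest representatives.*

*Proof.* Both lines pass within distance $2$ of the pixel. The part of the window on which their half-planes disagree contains no lattice point farther than $A/m$ from both lines. In particular it contains no disc of radius $2$, so $\alpha=|\theta-\theta'|=O(1/m)$.

If all directions between $\theta$ and $\theta'$ are bad, then $G(\theta)=G(\theta')$. Otherwise take an intermediate direction that is not bad as the horizontal axis, with origin at the pixel. The lines become $y=c+sx$ and $y=c'-s'x$, with $s,s'\ge0$ and $s+s'\ge\alpha$.

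A rectangle of height $\alpha m/4$ fits between them, over $[m/4,m/2]$ if $c\ge c'$ and over $[-m/2,-m/4]$ otherwise. Removing $2A/m$ from its top and bottom leaves no lattice point in it.

A planar convex body without interior lattice points has lattice width at most $1+2/\sqrt3<3$ [8]. By (2), every horizontal $m/4\times A/m$ rectangle therefore contains a lattice point. So $\alpha m/4\le5A/m$, and (3) finishes the proof. ∎

Let $X=D_R(S,t)$. Each boundary pixel is within distance one of $\partial(RS+t)$. Within distance $m$ of the pixel, this curve deviates from its tangent at the nearest point by $O(m^2/R)$, which is less than $A/m$. So that tangent direction is compatible.

By the local description of $\mathcal C$ in Section 3.2, nearest-point projection maps $\mathcal C$ bijectively onto $\partial(RS+t)$. It moves points by $O(1)$ and changes arc length by a factor $1+o(1)$. Parametrize $y\in\mathcal C$ by the corresponding arc length $s$ on $\partial S$, and let $\vartheta(s)$ be the tangent angle of $\partial S$.

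Lemma B.1 gives $G(\theta(y))=G(\vartheta(s))+O(A/m^2)$. Since $RA/(rm^2)=O(1/A)$,
$$\hat\kappa(y)=\frac Rr\int_s^{s+r/R}(G\circ\vartheta)'\,d\sigma+o(1).$$
In particular $\hat\kappa$ is bounded independently of $R$, and no patch is forbidden.

The angle $\vartheta$ is piecewise monotone, so (3) gives
$$\int_{\partial S}|(G\circ\vartheta)'-\kappa|\,ds\le C\int_0^{2\pi}|G'-1|\to0 .$$
Moving averages of $\kappa$ converge to $\kappa$ in $L^1$. Hence $\hat\kappa\to\kappa$ boundedly and in $L^1(\partial S)$, uniformly in $t$. Continuity of $g$ completes the proof. ∎

### B.3 Proof of Proposition 3.3

We must replace contours by curves of nearly the estimated energy without creating intersections. The following lemma is a variant of the approximation results in [2, 3]. We give a direct proof that includes $p=1$.

**Lemma B.2.** *Let $\Sigma_i$ be smooth compact regions in a fixed disc, with bounded perimeters. Suppose the tangent angle of $\partial\Sigma_i$ is uniformly within $o(1)$ of a function $\bar\theta_i:\partial\Sigma_i\to\mathbb R/2\pi\mathbb Z$, and that these functions are uniformly Lipschitz in arc length. Then for every $\delta>0$ and infinitely many $i$, some shape $S$ in the $\delta$-neighborhood of $\Sigma_i$ satisfies*
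$$|S\triangle\Sigma_i|\le\delta,\qquad F_p(S)\le\int_{\partial\Sigma_i}|\bar\theta_i'|^p\,ds+\delta .$$

*Proof.* The function $\bar\theta_i$ turns by $\pm2\pi$ on each boundary component. So component lengths are bounded below, and the number of components is bounded. Along a subsequence, parametrize the boundaries at constant speed by embeddings $c_i:M\to\mathbb R^2$ of a fixed finite union of circles. By Arzelà–Ascoli, we may assume $c_i\to c$ in $C^1$, where $c$ is a $C^{1,1}$ immersion. Convexity gives
$$\int_c|\kappa|^p\,ds\le\liminf\int|\bar\theta_i'|^p\,ds .$$

Branches of $c$ that meet are tangent, since a transversal crossing would persist in $c_i$. The normal line is therefore a continuous line field on $c(M)$. Approximate it by a smooth line field on a neighborhood, still transverse to $c$.

Let $\Psi(s,u)$ be the point at signed distance $u$ from $c(s)$ along the integral curve of this field. Near $u=0$, the map $\Psi$ is a $C^{1,1}$ local diffeomorphism. For large $i$, after reparametrization, we can thus write $c_i(s)=\Psi(s,u_i(s))$, with $u_i\in C^{1,1}$ and $u_i\to0$ uniformly.

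We claim that, along a further subsequence, the curves
$$c_i^\varepsilon(s)=\Psi(s,\varepsilon u_i(s)),\qquad0<\varepsilon\le1,$$
are all embedded. Around each point of $c(M)$, choose a coordinate box in which the integral curves are vertical and parametrized by arc length. Make it small enough that the branches of $c$ in it are finitely many graphs $f_j$ over its full width. Finitely many half-size boxes cover $c(M)$.

The corresponding branches $f_{j,i}\to f_j$ of $c_i$ are disjoint. Pass to a subsequence on which their order in every box is fixed. Then $f_{j,i}<f_{l,i}$ implies $f_j\le f_l$, and hence
$$(1-\varepsilon)f_j+\varepsilon f_{j,i}<(1-\varepsilon)f_l+\varepsilon f_{l,i}.$$
These are the branches of $c_i^\varepsilon$. For large $i$, any self-intersection would involve two such branches in one box. This proves the claim.

For fixed $i$, we have $c_i^\varepsilon\to c$ in $W^{2,\infty}$ as $\varepsilon\to0$. Choose a small $\varepsilon$, and approximate $c_i^\varepsilon$ in $C^1\cap W^{2,p}$ by trigonometric polynomials. The result is a family of disjoint simple analytic curves, with energy as close to that of $c$ as desired.

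Let $S$ be the closure of the set where their winding number is odd. For large $i$, the sets $S$ and $\Sigma_i$ agree outside an arbitrarily small neighborhood of the null set $c(M)$. This gives the required shape. ∎

**The smoothed angle.** Consider an image in which every boundary pixel has a compatible direction. On $\mathcal C/R$, parametrized by arc length, define
$$\bar\theta(s)=\frac Rr\int_s^{s+r/R}G(\theta)\,d\sigma,$$
lifting $\theta$ so that it stays close to the tangent angle. Then $\bar\theta'=\hat\kappa$, so the energy (4) is exactly $\int|\bar\theta'|^p\,ds$.

The tangent of $\mathcal C$ changes by $O(1/m)$ over arc length $m/8$, and thus by $O(r/m^2)$ over length $r$. With (3), this shows that $\bar\theta$ differs from the tangent angle by $O(r/m^2+1/A)=o(1)$, uniformly over images.

**Choice of the cutoff.** Fix an integer $j$. Consider those images as above that lie in $[-jR,jR]^2$ and satisfy $|\hat\kappa|\le j$ and $\operatorname{length}(\mathcal C/R)\le j$. There is $R_j$ such that, for $R\ge R_j$, the set $\Sigma/R$ of every such image admits a shape as in Lemma B.2 with $\delta=1/j$. Otherwise a sequence of counterexamples would contradict the lemma. Take $R_j$ strictly increasing, and let $\Lambda(R)\to\infty$ be integer-valued with $R_{\Lambda(R)}\le R$.

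**Conclusion.** Let $X_R\subset R\Omega$ have bounded energy. Eventually no patch is forbidden. The curve $\mathcal C/R$ lies within $o(1)$ of $\Omega$, so its tangent turns by at least one radian on every arc of length $L_0=2\operatorname{diam}\Omega+4$. Thus $\int|\bar\theta'|\ge\frac12$ on each such arc, and also on each closed component.

By Hölder's inequality, each such arc and each component shorter than $L_0$ carries energy at least $2^{-p}L_0^{1-p}$. The total length of $\mathcal C/R$ is therefore bounded, and the sets $\Sigma/R$ are precompact in $L^1$.

The set $\Sigma\triangle\bar X_R$ lies within $O(m)$ of $\mathcal C$, whose components have length at least $m/2$. After rescaling, its area is $O(m/R)$. So the sets $\bar X_R/R$ are precompact too.

Finally, the choice of $\Lambda$ supplies shapes within $o(1)$ of $\Omega$, at $L^1$ distance $o(1)$ from $\bar X_R/R$, with $F_p\le E_R(X_R)+o(1)$. Dilating them by a factor $1-o(1)$ about the center of $\Omega$ places them inside $\Omega$ and changes $F_p$ by $o(1)$. ∎
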